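\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof.}}
  {\hfill\rule{0.5em}{1.2ex}\par\medskip}
\newcommand{\HT}{{\mathcal{H}}_T}
\newcommand{\ou}{\overline{u}}
\numberwithin{equation}{section}

\begin{document}

\title{Short proofs of the error estimate and the fast diagonalization
for state-based parabolic distributed optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In this note we give short proofs of the two central results of
  L\"oscher, Reichelt and Steinbach on the distributed control of the heat
  equation with regularization in $H^{1,1/2}_{0;0,}(Q)$. Both concern
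  piecewise linear tensor-product finite elements on meshes which are
  quasi-uniform in space and uniform in time. The first is the estimate
  $\|u_{\varrho,h}-\ou\|_{L^2(Q)}\le c\,h_x^2\,\|\ou\|_{H^{2,1}(Q)}$ for
  targets $\ou\in H^{1,1/2}_{0;0,}(Q)\cap H^{2,1}(Q)$, with
  $\varrho=h_x^2$ and $h_t\simeq h_x^2$. We obtain it from one test of the
  discrete equation, without the continuous optimal state, Cea's lemma,
  or approximation estimates in fractional norms. The second is the
  explicit solution of the temporal eigenvalue problem, on which their
  solver of almost linear complexity is based. We obtain it from one
  integration by parts and a dimension count, without computing any matrix
  entry or matrix-vector product.
\end{abstract}

\section{Introduction}
When the state equation of an optimal control problem defines an
isomorphism, the cost of the control can be measured by a norm of the
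state. For the heat equation in $Q=\Omega\times(0,T)$, L\"oscher, Reichelt
and Steinbach \cite{LRS} use the norm of the anisotropic Sobolev space
$H^{1,1/2}_{0;0,}(Q)$, realized by the modified Hilbert transformation
$\HT$ of Steinbach and Zank \cite{SZ}. They discretize by piecewise linear
tensor-product finite elements, on meshes which are quasi-uniform in space
and uniform in time. Their main theorem \cite[Theorem 3.4]{LRS} states that
the discrete state approximates a target in
$H^{1,1/2}_{0;0,}(Q)\cap H^{2,1}(Q)$ with order $h_x^2$ in $L^2(Q)$, if the
regularization parameter and the mesh sizes satisfy
$\varrho=h_x^2\simeq h_t$. Their solver rests on a second result
\cite[Lemma 4.2]{LRS}, which gives all eigenpairs of the temporal stiffness
matrix with respect to the mass matrix.

The proof of the error estimate in \cite{LRS} passes through the continuous
optimal state. It combines regularization error estimates in two norms,
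taken from \cite{LSY}, with Cea's lemma and with approximation estimates
for a space-time projection in three norms, one of them fractional. The
later abstract theory of Langer, L\"oscher, Steinbach and Yang
\cite[Section 2]{LLSY} takes the same route, with approximation in the
energy norm as a hypothesis. A bound in which $\varrho$, $h_t$ and $h_x$
are independent is stated in \cite{LRS2}. The eigenpairs are verified in
\cite{LRS} by a computation of several pages, modeled on the piecewise
constant case \cite{LSZ}. It uses the Fourier coefficients of the hat
functions, two recurrence relations, a discrete orthogonality relation, and
the evaluation of both matrix-vector products, with the last row as a
separate case.

The contribution of this note is a simpler proof of each result, under the
same assumptions. For the error estimate we compare the discrete state with
the $L^2(Q)$ projection of the target. The energy norm of their difference
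then has a favorable sign and can be discarded. In each remaining term the
projection in the other variable cancels, and $\HT$ enters only as an
isometry of $L^2$. For the eigenpairs we show that the temporal finite
element space has a basis whose members have no Fourier mode in common.
Such a basis diagonalizes both matrices.

The tools have a long history. Testing with the difference between a
Galerkin solution and a projection is a standard device, see \cite{Thomee},
and our first step is a discrete counterpart of the computation behind the
regularization error estimate in \cite[Lemma 1]{LLSY}. The relation between
aliased Fourier coefficients of periodic splines goes back to Quade and
Collatz \cite{QC}, see also Arnold \cite{Arnold}. The basis in
Section~\ref{sec:solver} is the sine analogue of the periodic spline basis
used by Chandler and Sloan \cite{CS}. For the Laplacian, discrete sine
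eigenfunctions in spline spaces are derived from circulant matrices in
\cite{MTT}. The solver itself is that of \cite{LRS}, which builds on Langer
and Zank \cite{LZ}.

The note is structured as follows. Section~\ref{sec:problem} describes the
discrete problem. In Section~\ref{sec:error} we prove the error estimate,
using only nodal interpolation estimates and inverse inequalities. In
Section~\ref{sec:solver} we solve the eigenvalue problem and deduce the
complexity bound. No result of \cite{LRS} is used in the proofs.

\section{A state-based parabolic optimal control problem}
\label{sec:problem}
Let $\Omega\subset\mathbb{R}^n$, $n=2,3$, be a bounded Lipschitz domain,
$T>0$, and $Q=\Omega\times(0,T)$. With $\omega_k=(\frac{\pi}{2}+k\pi)/T$,
$k\ge0$, the functions $\sin\omega_kt$ form an orthogonal basis of
$L^2(0,T)$, and so do the functions $\cos\omega_kt$. All of them have
squared norm $T/2$. The modified Hilbert transformation
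\[
  \HT:\ v=\sum_{k=0}^\infty v_k\sin\omega_kt\ \mapsto\
  \sum_{k=0}^\infty v_k\cos\omega_kt
\]
is therefore an isometry of $L^2(0,T)$ and, acting in time only, of
$L^2(Q)$. For $u\in H^1(0,T)$, integration by parts and $\cos\omega_kT=0$
give
\begin{equation}\label{parts}
  \frac{T}{2}\,\omega_k\,u_k
  =u(0)+\int_0^T\partial_tu(t)\,\cos\omega_kt\,dt .
\end{equation}
Hence, if $u(0)=0$,
\begin{equation}\label{form}
  \langle\partial_tu,\HT v\rangle_{L^2(0,T)}
  =\frac{T}{2}\sum_{k=0}^\infty\omega_k\,u_k\,v_k .
\end{equation}
The state space $H^{1,1/2}_{0;0,}(Q)$ consists of all
$u\in L^2(0,T;H^1_0(\Omega))$ with
$\sum_k\omega_k\|u_k\|^2_{L^2(\Omega)}<\infty$. Its inner product is
\[
  d(u,v):=\langle\partial_tu,\HT v\rangle_Q
  +\langle\nabla_xu,\nabla_xv\rangle_{L^2(Q)},
\]
where the first term is the series \eqref{form}, integrated over $\Omega$.
We will evaluate $d$ on finite element functions only, for which this term
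is an ordinary $L^2(Q)$ inner product. As usual,
$H^{2,1}(Q)=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$. A function
$u\in H^{1,1/2}_{0;0,}(Q)\cap H^{2,1}(Q)$ vanishes at $t=0$. Indeed,
\eqref{parts} gives $\omega_ku_k\to\frac{2}{T}u(\cdot,0)$ in $L^2(\Omega)$,
while $\sum_k\omega_k^{-1}=\infty$.

For a target $\ou\in L^2(Q)$ and $\varrho>0$, the control problem of
\cite{LRS} is to minimize
$\frac12\|u-\ou\|^2_{L^2(Q)}+\frac12\varrho\,d(u,u)$ over the state space,
the control being $\partial_tu-\Delta_xu$. Let
$W_{h_x}\subset H^1_0(\Omega)$ be the space of continuous piecewise linear
functions on an admissible, shape regular and globally quasi-uniform mesh
of $\Omega$, with mesh size $h_x$ and $\dim W_{h_x}=M_x$. Let $V_{h_t}$ be
the space of continuous piecewise linear functions which vanish at $t=0$,
for the nodes $t_i=ih_t$, $h_t=T/N_t$. The discrete state
$u_{\varrho,h}\in X_h:=W_{h_x}\otimes V_{h_t}$ is the unique solution of
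\begin{equation}\label{FEM}
  \langle u_{\varrho,h},v_h\rangle_{L^2(Q)}+\varrho\,d(u_{\varrho,h},v_h)
  =\langle\ou,v_h\rangle_{L^2(Q)}\quad\mbox{for all }v_h\in X_h .
\end{equation}
Throughout, $c$ denotes constants independent of $\ou$, $\varrho$, $h_t$
and $h_x$.

\section{Error estimates in anisotropic Sobolev spaces}
\label{sec:error}
Let $P_x:L^2(\Omega)\to W_{h_x}$ and $P_t:L^2(0,T)\to V_{h_t}$ be the $L^2$
projections. We use the inverse inequalities
\begin{equation}\label{inverse}
  \|\nabla_xw\|_{L^2(\Omega)}\le c\,h_x^{-1}\|w\|_{L^2(\Omega)},\qquad
  \|\partial_tv\|_{L^2(0,T)}\le c\,h_t^{-1}\|v\|_{L^2(0,T)}
\end{equation}
for $w\in W_{h_x}$ and $v\in V_{h_t}$, and the following textbook
estimates.

\begin{lemma}\label{lem:standard}
  Let $g\in H^1_0(\Omega)\cap H^2(\Omega)$, and let $f\in H^m(0,T)$,
  $m\in\{1,2\}$, with $f(0)=0$. Then
  \begin{gather}
    \|g-P_xg\|_{L^2(\Omega)}+h_x\|\nabla_x(g-P_xg)\|_{L^2(\Omega)}
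    \le c\,h_x^2\,\|g\|_{H^2(\Omega)},\label{space}\\
    \|f-P_tf\|_{L^2(0,T)}\le c\,h_t^m\,\|\partial_t^mf\|_{L^2(0,T)},\qquad
    \|\partial_tP_tf\|_{L^2(0,T)}\le c\,\|\partial_tf\|_{L^2(0,T)} .
    \label{time}
  \end{gather}
\end{lemma}

\begin{proof}
  These are the standard bounds if the projections $P$ are replaced by the
  nodal interpolations $I$, see \cite[Chapter 4]{BS}. The bounds without
  derivatives carry over because $P$ is the best approximation in $L^2$.
  For the other two, apply \eqref{inverse} to $P_xg-I_xg=P_x(g-I_xg)$ and
  to $P_tf-I_tf=P_t(f-I_tf)$.
\end{proof}

\noindent
We can now prove the main result, \cite[Theorem 3.4]{LRS}.

\begin{theorem}\label{thm:main}
  Let $\ou\in H^{1,1/2}_{0;0,}(Q)\cap H^{2,1}(Q)$, and let $u_{\varrho,h}$
  solve \eqref{FEM}. For all $\varrho$, $h_t$ and $h_x$,
  \begin{equation}\label{general}
    \|u_{\varrho,h}-\ou\|_{L^2(Q)}\le
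    c\,(\varrho+h_t+h_x^2)\,\|\ou\|_{H^{2,1}(Q)} .
  \end{equation}
  In particular, for $\varrho=h_x^2$ and $h_t\simeq h_x^2$,
  \begin{equation}\label{main}
    \|u_{\varrho,h}-\ou\|_{L^2(Q)}\le c\,h_x^2\,\|\ou\|_{H^{2,1}(Q)} .
  \end{equation}
\end{theorem}

\begin{proof}
  We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the
  inner product of $L^2(Q)$. In this space $P_x$ and $P_t$ are commuting
  orthogonal projections, and $P_h:=P_xP_t$ is the orthogonal projection
  onto $X_h$. Testing \eqref{FEM} with $w:=P_h\ou-u_{\varrho,h}$, and using
  $d(w,w)\ge0$, gives
  \begin{equation}\label{test}
    \|w\|^2=\langle\ou-u_{\varrho,h},w\rangle
    =\varrho\,d(u_{\varrho,h},w)\le\varrho\,d(P_h\ou,w).
  \end{equation}
  Now $P_x$ commutes with $\partial_t$ and leaves $\HT w$ fixed, while
  $P_t$ commutes with $\nabla_x$ and leaves $\nabla_xw$ fixed. Hence one
  projection cancels in each term of $d$:
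  \begin{align*}
    d(P_h\ou,w)
    &=\langle\partial_tP_t\ou,\HT w\rangle
      +\langle\nabla_xP_x\ou,\nabla_xw\rangle\\
    &=\langle\partial_tP_t\ou,\HT w\rangle-\langle\Delta_x\ou,w\rangle
      -\langle\nabla_x(\ou-P_x\ou),\nabla_xw\rangle
      \ \le\ c\,\|\ou\|_{H^{2,1}(Q)}\,\|w\| .
  \end{align*}
  For the first term we have used \eqref{time} and $\|\HT w\|=\|w\|$, and
  for the last one \eqref{space} and \eqref{inverse}. So \eqref{test} gives
  $\|w\|\le c\,\varrho\,\|\ou\|_{H^{2,1}(Q)}$. Since
  $\ou-u_{\varrho,h}=(\ou-P_t\ou)+P_t(\ou-P_x\ou)+w$, we arrive at
  \begin{equation}\label{split}
    \|u_{\varrho,h}-\ou\|\le\|\ou-P_t\ou\|+\|\ou-P_x\ou\|
    +c\,\varrho\,\|\ou\|_{H^{2,1}(Q)},
  \end{equation}
  and \eqref{general} follows from Lemma~\ref{lem:standard} with $m=1$.
\end{proof}

\noindent
The proof does not couple $h_t$ to $h_x$. Therefore the isotropic estimate
of \cite[Corollary 3.6]{LRS} needs no separate approximation lemma: we
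simply take $m=2$ in \eqref{split}.

\begin{corollary}
  If $\ou\in H^{1,1/2}_{0;0,}(Q)\cap H^2(Q)$, $\varrho=h_x^2$ and
  $h_t\simeq h_x$, then
  $\|u_{\varrho,h}-\ou\|_{L^2(Q)}\le c\,h_x^2\,\|\ou\|_{H^2(Q)}$.
\end{corollary}

\begin{remark}
  Of the spatial discretization we have used only \eqref{inverse} and
  \eqref{space}. The proof thus covers every conforming space with these
  two properties, e.g., multilinear elements. There is no duality argument,
  and $\Omega$ need not be convex.
\end{remark}

\section{Solution strategies of almost linear complexity}
\label{sec:solver}
In the nodal bases, \eqref{FEM} becomes $K_h\underline{u}=\underline{f}$
with
\[
  K_h=M_{h_t}\otimes M_{h_x}+\varrho\,\big[A_{h_t}\otimes M_{h_x}
  +M_{h_t}\otimes A_{h_x}\big].
\]
Here $M_{h_t}$ and $M_{h_x}$ are the mass matrices, $A_{h_x}$ is the
stiffness matrix of $-\Delta_x$, and $A_{h_t}$ is the matrix of the form
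\eqref{form} on $V_{h_t}$. For $\ell=0,\dots,N_t-1$ and $p=2,3,4$ we set
\[
  x_\ell:=\frac{(2\ell+1)\pi}{4N_t},\qquad
  \sigma_p(x):=\sum_{\mu\in\mathbb{Z}}|x+\mu\pi|^{-p}.
\]
Euler's partial fraction expansion, and $\sigma_4=\sigma_2''/6$, give
\begin{equation}\label{Euler}
  \sigma_2(x)=\frac{1}{\sin^2x},\qquad
  \sigma_4(x)=\frac{2+\cos2x}{3\sin^4x}.
\end{equation}

\begin{lemma}\label{lem:eigen}
  The vectors $\underline{v}_\ell=(\sin2ix_\ell)_{i=1}^{N_t}$,
  $\ell=0,\dots,N_t-1$, form a basis of $\mathbb{R}^{N_t}$, and
  $A_{h_t}\underline{v}_\ell=\lambda_\ell M_{h_t}\underline{v}_\ell$ with
  \begin{equation}\label{lambda}
    \lambda_\ell=\frac{2}{h_t}\,\frac{\sigma_3(x_\ell)}{\sigma_4(x_\ell)}
    =\frac{6}{h_t}\,\frac{\sin^4x_\ell}{2+\cos2x_\ell}\,\sigma_3(x_\ell).
  \end{equation}
  Moreover,
  $(M_{h_t}\underline{v}_\ell,\underline{v}_k)=m_\ell\,\delta_{k\ell}$ with
  $m_\ell=\frac{T}{6}(2+\cos2x_\ell)$.
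\end{lemma}

\begin{proof}
  For $0\le\ell<N_t$ and $\mu\in\mathbb{Z}$ let
  \[
    \omega_{\ell,\mu}:=\frac{2}{h_t}(x_\ell+\mu\pi)
    =\frac{\pi}{2T}(2\ell+1+4\mu N_t),\qquad
    s_{\ell,\mu}(t):=\sin\omega_{\ell,\mu}t .
  \]
  Every positive odd integer equals $|2\ell+1+4\mu N_t|$ for exactly one
  pair $(\ell,\mu)$. So, up to sign and order, the $s_{\ell,\mu}$ are the
  basis functions $\sin\omega_kt$. Their nodal values
  $s_{\ell,\mu}(t_i)=\sin2ix_\ell$ do not depend on $\mu$.

  Let $v\in V_{h_t}$. Since $v(0)=0$ and $\partial_ts_{\ell,\mu}(T)=0$,
  \[
    \omega_{\ell,\mu}^2\,\langle v,s_{\ell,\mu}\rangle_{L^2(0,T)}
    =\langle\partial_tv,\partial_ts_{\ell,\mu}\rangle_{L^2(0,T)} .
  \]
  As $\partial_tv$ is piecewise constant, the right-hand side involves only
  the nodal values of $s_{\ell,\mu}$, and so it is independent of $\mu$.
  The Fourier series of $v$ is therefore a linear combination of the $N_t$
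  uniformly convergent series
  \[
    \Phi_\ell:=\sum_{\mu\in\mathbb{Z}}(x_\ell+\mu\pi)^{-2}\,s_{\ell,\mu},
    \qquad \ell=0,\dots,N_t-1 .
  \]
  Because $\dim V_{h_t}=N_t$, these functions lie in $V_{h_t}$ and form a
  basis of it. No two of them share a Fourier mode. Hence, by Parseval's
  identity and \eqref{form},
  \[
    \langle\Phi_\ell,\Phi_k\rangle_{L^2(0,T)}
    =\frac{T}{2}\,\sigma_4(x_\ell)\,\delta_{k\ell},\qquad
    \langle\partial_t\Phi_\ell,\HT\Phi_k\rangle_{L^2(0,T)}
    =\frac{T}{h_t}\,\sigma_3(x_\ell)\,\delta_{k\ell} .
  \]
  Thus the $\Phi_\ell$ are eigenfunctions, with the quotients
  \eqref{lambda} as eigenvalues. The vector of nodal values of $\Phi_\ell$
  is $\sigma_2(x_\ell)\,\underline{v}_\ell$, so that
  $m_\ell=\frac{T}{2}\sigma_4(x_\ell)/\sigma_2(x_\ell)^2$. The closed forms
  follow from \eqref{Euler}.
\end{proof}

\begin{remark}
  Inserting $x_\ell+\mu\pi=x_\ell\,(2\ell+1+4\mu N_t)/(2\ell+1)$ and
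  separating $\mu\ge0$ from $\mu<0$ turns \eqref{lambda} into
  \[
    \lambda_\ell=\frac{3\pi}{2T}\,
    \frac{(2\ell+1)^4\sin^4x_\ell}{x_\ell^4\,(2+\cos2x_\ell)}
    \sum_{\mu=0}^\infty\left[\frac{1}{(4\mu N_t+2\ell+1)^3}
    +\frac{1}{(4\mu N_t+4N_t-1-2\ell)^3}\right],
  \]
  which is the formula of \cite[Lemma 4.2]{LRS}. In terms of the Hurwitz
  zeta function,
  $\sigma_3(x_\ell)=\pi^{-3}[\zeta(3,x_\ell/\pi)+\zeta(3,1-x_\ell/\pi)]$.
\end{remark}

\noindent
For completeness we deduce the complexity bound of \cite{LRS}. We count
arithmetic operations, and regard the load vector $\underline{f}$ and the
$N_t$ numbers \eqref{lambda} as given.

\begin{corollary}
  Let $\varrho=h_x^2$ and $0<\varepsilon\le\frac12$. For every $N_t$, a
  vector $\widetilde{\underline{u}}$ with
  $\|\underline{u}-\widetilde{\underline{u}}\|_{K_h}\le
  \varepsilon\,\|\underline{u}\|_{K_h}$ can be computed in
  ${\mathcal{O}}\big(M_xN_t(\log N_t+\log\varepsilon^{-1})\big)$ operations.
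\end{corollary}

\begin{proof}
  Let $C$ be the matrix with columns $\underline{v}_\ell$, and put
  $\underline{u}=(C\otimes I)\underline{y}$ and
  $\underline{g}=(C^\top\otimes I)\underline{f}$. By
  Lemma~\ref{lem:eigen}, the system splits into
  \[
    m_\ell\,S_\ell\,\underline{y}_\ell=\underline{g}_\ell,\qquad
    S_\ell:=(1+\varrho\lambda_\ell)M_{h_x}+\varrho A_{h_x},\qquad
    \ell=0,\dots,N_t-1,
  \]
  and
  $\|\underline{u}\|_{K_h}^2=\sum_\ell m_\ell\|\underline{y}_\ell\|_{S_\ell}^2$.
  By \eqref{inverse},
  $M_{h_x}\le(1+\varrho\lambda_\ell)^{-1}S_\ell\le c\,M_{h_x}$. The
  condition number of $M_{h_x}$ is bounded on quasi-uniform meshes, hence
  so is that of $S_\ell$, uniformly in $\ell$ and $N_t$. Starting from
  zero, the conjugate gradient method therefore reaches the relative
  accuracy $\varepsilon$ in the $S_\ell$ norm within
  ${\mathcal{O}}(\log\varepsilon^{-1})$ steps, each of cost
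  ${\mathcal{O}}(M_x)$. Finally, $C$ has the entries
  $\sin\big(2\pi(2\ell+1)i/(4N_t)\big)$. A product with $C$ or $C^\top$ is
  thus obtained from one fast Fourier transform of length $4N_t$, at cost
  ${\mathcal{O}}(N_t\log(4N_t))$, see \cite{FJ}, and $2M_x$ such products
  are needed.
\end{proof}

\section{Conclusions}
We have reproved the error estimate and the temporal diagonalization of
\cite{LRS} in their original setting. The error estimate comes down to the
inequality \eqref{test} and to standard properties of the $L^2$ projections
in space and in time, each taken separately. The diagonalization comes down
to the fact that the derivative of a piecewise linear function detects only
the nodal values of a sine. This second argument needs the uniform temporal
mesh. State and control constraints have not been considered here.

\end{document}
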